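# On Caching with More Users than Bits: Near-Optimal Load at Very Large and Very Small Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Tuninetti and Piantanida showed that when $K$ users with caches of size $M$ share $N<K$ files, coded delivery beats the conventional load $N-M$ however large $K$ is. Their scheme splits each file into as many as exponentially many pieces. This paper asks how short the files can be when, as is usual, the users know the demands. Linear codes over any field cannot go below $N-M$ with fewer than $\sqrt{K/(5N^3\ln K)}$ symbols per file. We construct nonlinear codes that approach the cut-set bound with much shorter files, at both ends of the memory range. Fix $\gamma>0$. If the uncached fraction $1-M/N$ is at most $K^{-\gamma}$ and amounts to at least $\mathrm{polylog}(K)$ bits per file, load $(1+o(1))(1-M/N)$ is achievable. If $N$ is fixed, $M\le K^{-\gamma}$, and each cache holds at least $\mathrm{polylog}(K)$ bits, load $N-(1-o(1))NM$ is achievable. These file sizes are optimal up to polylogarithmic factors. The exponent $\gamma$ may tend slowly to zero, so files of $K^{o(1)}$ bits suffice, even for two files. The results are asymptotic and do not cover a constant cache fraction.

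## I. Introduction

Coded caching lets one broadcast serve many users, provided that each file is cut into enough pieces. When a few popular files are requested by a very large audience, the number of pieces can easily exceed the number of bits in a file. We study what remains of the coding gain when even the number of users exceeds the number of bits.

*System model:* A server holds $N$ files of $F$ bits and reaches $K$ users over a noiseless shared link. Each user stores $MF$ bits before the demands are known. The server then broadcasts $RF$ bits, and $R$ is called the load. Conventional caching stores the same bits everywhere and broadcasts the rest, at load $N-M$.

*Coordinated cache placement:* Maddah-Ali and Niesen [1] introduced the problem and proved cut-set bounds. For $K\ge N$ these include
$$R\ge 1-\frac MN,\qquad R\ge N-NM. \tag{1}$$
For $N<K$, Wan, Tuninetti and Piantanida [2] kept the placement of [1] and gave a two-step delivery. With $\mu:=1-M/N$ and $K\mu$ an integer, its load is
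$$R_{\rm co}=\mu\Big(1+(N-1)\frac{K\mu-1}{K-1}\Big). \tag{2}$$
They proved this optimal under uncoded placement for $N=2$. Yu, Maddah-Ali and Avestimehr [3] settled uncoded placement for all $N$.

For fixed $N$ and $\mu\to0$, the load (2) approaches the first bound in (1), using $\binom K{K\mu}$ pieces per file. The second bound is met for $M\le1/K$ by Chen, Fan and Letaief [4], and is approached for $M\to0$ by Tian and Chen [5]. These schemes use at least $K$ pieces.

Shanmugam, Tulino and Dimakis [6] obtained load $K^{\delta}$, for any $\delta>0$, with $K$ pieces, from the graphs of [7]. Recent constructions with a linear number of pieces include [8], [9]. All of these schemes are linear codes.

*Un-coordinated cache placement:* In [10], and in the decentralized scheme of [2], users fill their caches independently and the analysis takes $F\to\infty$. The delivery of [10] needs exponentially long files to reach its asymptotic gain [11].

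*Our contribution:* We show that, for fixed $N$, linear codes need about $\sqrt K$ symbols per file to gain anything over $N-M$. We then construct nonlinear codes that approach both bounds in (1) with files of $K^{o(1)}$ bits, when $1-M/N$, respectively $M$, is suitably small. The placement may be centralized or decentralized.

In the large-cache case, our load is smaller than that of every linear code with the same file size by a factor $(1-o(1))N$. By (1), no code improves on $N-M$ by a factor larger than $N$. Whether nonlinear codes help in caching was asked in [1]. Our separation concerns finite file size only.

Two ideas come from earlier work.

- Testing a Hamming distance modulo two different primes goes back to [12]–[14]. Mixing characteristics has been used for index coding [15], private information retrieval [16] and conditional disclosure of secrets [17]. Our small-cache scheme is modeled on [17] and [4], and the linear converse parallels the square-root bound of [18].
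- The use of concentration in a product construction, in the Appendix, follows [7].

Used directly, the two-prime technique spends many symbols per useful symbol. The main work here is to bring this overhead down to $1+o(1)$, either in the broadcast or in the cache.

*Paper Outline:* Section II defines the problem. Section III states and proves the results. Section IV compares them with known schemes, and Section V concludes. One linear-algebra lemma is proved in the Appendix.

*Notations:* We write $[1:K]=\{1,\dots,K\}$ and $\log=\log_2$. The vector $e_\sigma$ is a standard basis vector, $\delta_{st}$ is the Kronecker delta, and $\mathrm{dist}$ is Hamming distance. Constants hidden in $O(\cdot)$ are absolute.

## II. System Model and Problem Statement

The files are $W_1,\dots,W_N\in\{0,1\}^F$, and $K\ge N\ge2$. User $k$ stores a function $Z_k$ of the files, of length $\lfloor MF\rfloor$ bits. For each demand vector $\mathbf d\in[1:N]^K$, the server sends a function $X_{\mathbf d}$ of the files, of length $\lfloor RF\rfloor$ bits. User $k$ must recover $W_{d_k}$ from $(Z_k,X_{\mathbf d})$ for every value of the files. We put $\mathcal G_i:=\{k:d_k=i\}$.

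As in [1], [2], the decoders know $\mathbf d$ and the caching functions, and this information is not charged to the load. The convention matters for short files. It applies equally to our constructions and to our converse.

In a *linear scheme*, each file consists of $F$ symbols of an arbitrary field, $Z_k$ and $X_{\mathbf d}$ are linear maps, and lengths are counted in symbols. Coding across files is allowed.

In a *decentralized* scheme, the users draw their caching functions independently from one distribution, which may depend on $K$.

## III. Main Results

There are absolute constants $c\in(0,1/4)$, $C$ and $K_0$ for which the next two theorems hold. In both, $K\ge K_0$,
$$\varepsilon:=(\log K)^{-c},\qquad \gamma\in[\varepsilon,1],\qquad T:=(\log K)^{C/\gamma^2}.$$

**Theorem 1 (Large caches).** If $1-M/N\le K^{-\gamma}$ and $(1-M/N)F\ge T$, there is a scheme with
$$R\le(1+\varepsilon)\Big(1-\frac MN\Big).$$

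**Theorem 2 (Small caches).** If $M\le K^{-\gamma}$ and $MF\ge T$, there is a scheme with
$$R\le N-(1-N\varepsilon)NM .$$

Both schemes have decentralized versions that serve all demand vectors with probability at least $1-1/K$ over the placement.

**Theorem 3 (Converse for short files).** Suppose that a scheme has $R<N-M$. Then $K\le NRF\,2^{NF}$. If the scheme is linear, then
$$K\le 5N^2RF^2\ln K. \tag{3}$$
In particular, every linear scheme with $F\le\sqrt{K/(5N^3\ln K)}$ has $R\ge N-M$. The first bound refers to files of $F$ bits, and (3) to files of $F$ symbols over any field.

Taking $\gamma=\varepsilon$ and $F=\lceil TK^{\varepsilon}\rceil$ in Theorems 1 and 3 gives the following.

**Corollary 1.** Let $K$ be large, $2\le N\le K^{1/4}$ and $1-M/N=K^{-\varepsilon}$. There is a file size $F=2^{O((\log K)^{1-c})}$ at which load $(1+\varepsilon)(N-M)/N$ is achievable, while every linear scheme has load at least $N-M$.

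Theorems 1 and 2 are two uses of one object.

**Definition 1.** Let $p$ be a prime. A *two-field system* with parameters $(m,A,B)$ has a set of labels. To each label $x$ it assigns linear maps $P_x:\mathbb F_p^A\to\mathbb F_p^m$ and $E_x:\mathbb F_2^B\to\mathbb F_2^m$, and vectors $a_{x,\sigma}\in\mathbb F_p^A$ and $b_{x,\sigma}\in\mathbb F_2^B$ for $\sigma\in[1:m]$. For all labels $x\ne y$ and all $\sigma$, we require
$$P_xa_{x,\sigma}=e_\sigma\quad\text{and}\quad E_xb_{x,\sigma}=e_\sigma, \tag{4}$$
$$P_xa_{y,\sigma}=0\quad\text{or}\quad E_xb_{y,\sigma}=0. \tag{5}$$

By (4), $\ker P_x$ has dimension $A-m$, and together with the vectors $a_{x,\sigma}$ it spans $\mathbb F_p^A$. Likewise, $\ker E_x$ has dimension $B-m$, and together with the vectors $b_{x,\sigma}$ it spans $\mathbb F_2^B$.

**Proposition 1.** There are absolute constants $p$, $c\in(0,1/4)$ and $C_0$ such that, for all large $K$ and all $\gamma\in[\varepsilon,1]$, there is a two-field system with at least $K^3$ labels and
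$$m\le(\log K)^{C_0/\gamma^2},\qquad A\le(1+\varepsilon/4)\,m,\qquad B\le K^{\gamma/2}m .$$

We prove the three theorems first and Proposition 1 afterwards. Put $C:=C_0+1$, so that $m\le T/\log K$. Note that $K^{\gamma}\ge K^\varepsilon\to\infty$.

The users receive distinct labels $x_1,\dots,x_K$, and each cache depends only on its own label. In a decentralized system, the labels are drawn independently and uniformly. They are distinct with probability at least $1-\binom K2/K^3\ge1-1/K$.

### A. Proof of Theorem 1

Let $\Delta:=(1-M/N)F$ and $\ell:=\lceil\Delta/m\rceil$. Then
$$B\ell\le2K^{\gamma/2}\Delta\le 2K^{-\gamma/2}F\le F .$$
Arrange the first $B\ell$ bits of $W_i$ as a matrix $V_i\in\mathbb F_2^{B\times\ell}$. Put $\ell':=\lceil\ell/\log p\rceil$, and fix any injection $\phi:\mathbb F_2^\ell\to\mathbb F_p^{\ell'}$ of row vectors.

*Placement Phase:* For every file $i$, the user with label $x$ stores $b^{\mathsf T}V_i$ for $b$ in a basis of $\ker E_x$. It also stores the last $F-B\ell$ bits of $W_i$. The total is $N(F-m\ell)\le MF$ bits.

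*Delivery Phase:* The server sends
$$X=\sum_{j=1}^K\sum_{\sigma=1}^m a_{x_j,\sigma}\;\phi\big(b_{x_j,\sigma}^{\mathsf T}V_{d_j}\big)\ \in\mathbb F_p^{A\times\ell'} .$$

User $k$, with label $x=x_k$, computes $P_xX$. Consider a term with $j\ne k$. By (5), either $P_x$ annihilates it, or $b_{x_j,\sigma}\in\ker E_x$. In the second case the user computes the term from its cache and subtracts it.

By (4), row $\sigma$ of what remains is $\phi(b_{x,\sigma}^{\mathsf T}V_{d_k})$. The user inverts $\phi$. Since the vectors $b_{x,\sigma}$ and $\ker E_x$ span $\mathbb F_2^B$, it recovers $V_{d_k}$, and hence $W_{d_k}$.

The number of broadcast bits is
$$\lceil A\ell'\log p\rceil\le A(\ell+\log p)+1\le(1+\varepsilon/4)\Delta+O(m)\le(1+\varepsilon)\Delta ,$$
because $m\le\Delta/\log K$. ∎

### B. Proof of Theorem 2

Assume $N\varepsilon<1$, since otherwise sending the library suffices. Let $\Delta:=MF$ and
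$$\ell:=\Big\lfloor\frac{\Delta}{m(1+N\varepsilon/4)}\Big\rfloor,\qquad \ell':=\Big\lfloor\frac{\ell}{\log p}\Big\rfloor,\qquad u:=\lfloor A\ell'\log p\rfloor .$$
Then $u+B\ell\le(A+B)\ell\le(2+K^{\gamma/2})\Delta\le F$.

Encode the first $u$ bits of $W_i$ injectively as a matrix $U_i\in\mathbb F_p^{A\times\ell'}$. Arrange the next $B\ell$ bits as $V_i\in\mathbb F_2^{B\times\ell}$. Fix an injection $\psi:\mathbb F_p^{\ell'}\to\mathbb F_2^\ell$.

*Placement Phase:* The user with label $x$ stores $E_x(V_1+\dots+V_N)$. For every file $i$, it also stores $\psi(a^{\mathsf T}U_i)$ for $a$ in a basis of $\ker P_x$. The total is $(m+N(A-m))\ell\le MF$ bits.

*Delivery Phase:* As in the first step of [2], each file is encoded separately for the group that requests it. For every $i$, the server sends the last $F-u-B\ell$ bits of $W_i$ and
$$Y_i=V_i+\sum_{j\in\mathcal G_i}\sum_{\sigma=1}^m b_{x_j,\sigma}\;\psi\big(a_{x_j,\sigma}^{\mathsf T}U_i\big)\ \in\mathbb F_2^{B\times\ell}.$$
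User $k$, with label $x=x_k$, decodes in two steps.

**Step 1:** It computes $E_xY_i$ for every $i$. By (5), each term with $j\ne k$ either vanishes or has $a_{x_j,\sigma}\in\ker P_x$, so it can be removed. For $i\ne d_k$ this leaves $E_xV_i$. The cached sum then gives $E_xV_{d_k}$.

**Step 2:** It also removes $E_xV_{d_k}$ from $E_xY_{d_k}$. By (4), this leaves $\psi(a_{x,\sigma}^{\mathsf T}U_{d_k})$ for every $\sigma$. Together with the cache, these values determine $U_{d_k}$. The user can now compute the whole double sum in $Y_{d_k}$, and so obtains $V_{d_k}$.

The broadcast has $N(F-u)$ bits, and
$$u\ge A(\ell-\log p)-1\ge m\ell-O(m)\ge(1-N\varepsilon/4)\Delta-O(m)\ge(1-N\varepsilon)\Delta .$$
This is the claimed load. ∎

*Example:* Take $p=2$, $m=1$ and $A=B=\lceil\sqrt K\rceil$. Label the users by pairs $x=(\alpha,\beta)\in[1:A]^2$. Let $P_x$ and $E_x$ read coordinates $\alpha$ and $\beta$, and let $a_{x,1}=e_\alpha$ and $b_{x,1}=e_\beta$. Conditions (4) and (5) hold.

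With $\ell=1$ and $\psi$ the identity, the scheme above is linear and has $F=2\lceil\sqrt K\rceil$. It stores $1+N(A-1)$ bits and sends $NB$ bits, so
$$R=N-M-\frac{N-1}F .$$
Hence, for fixed $N$, the linear threshold in Theorem 3 is tight up to a factor $O(\sqrt{\log K})$.

### C. Proof of Theorem 3

For an encoder $X$, let $\mathcal D_k(X)$ be the set of files determined by $(Z_k,X)$. Call $(\mathcal D_k(X))_{k\in[1:K]}$ the *profile* of $X$.

Since $M+R<N$, no set $\mathcal D_k(X_{\mathbf d})$ contains all files. Since $d_k\in\mathcal D_k(X_{\mathbf d})$, one profile can serve at most $(N-1)^K$ demand vectors. The number $\Pi$ of profiles used by the scheme therefore satisfies
$$\Pi\ge\Big(\frac N{N-1}\Big)^K\ge \exp(K/N). \tag{6}$$
In particular, $\rho:=\lfloor RF\rfloor\ge1$. There are only $2^{\rho2^{NF}}$ binary encoders, which gives the first claim.

Now let the scheme be linear over a field $\mathbb F$, so that $X$ is a $\rho\times NF$ matrix. Put $\mathcal K_k:=\ker Z_k$ and $\mathcal K_{k,i}:=\mathcal K_k\cap\{W_i=0\}$. Then $i\in\mathcal D_k(X)$ if and only if
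$$\dim(\mathcal K_k\cap\ker X)=\dim(\mathcal K_{k,i}\cap\ker X).$$
The profile is thus determined by the ranks of the restrictions of $X$ to $K(N+1)$ fixed subspaces.

For each of these subspaces and each $j\in[1:\rho]$, form the linear combination of all $j\times j$ minors of the restriction, with new indeterminates as coefficients. This is a polynomial of degree at most $\rho$ in the entries of $X$, over an extension field of $\mathbb F$. At a matrix over $\mathbb F$, it vanishes exactly when the rank is less than $j$.

We have $w=K(N+1)\rho$ polynomials in $v=\rho NF$ variables. By [19], over any field, $w$ polynomials of degree at most $\rho$ in $v$ variables have at most $\binom{w\rho+v}v$ zero-patterns. Since $\rho<NF$, we have $w\rho/v\le 2K^2$, and so
$$\Pi\le\big(\mathrm e\,(1+2K^2)\big)^v\le K^{5v}.$$
Together with (6), this gives (3). ∎

### D. Proof of Proposition 1

The first lemma is classical [12], [13].

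**Lemma 1.** Let $Q$ be a power of a prime $\pi$, and let $y\in\{0,1\}^n$. There is a multilinear polynomial over $\mathbb F_\pi$, of degree less than $Q$, whose value at $x\in\{0,1\}^n$ is $1$ if $Q$ divides $\mathrm{dist}(x,y)$ and $0$ otherwise.

*Proof.* Write $D=\mathrm{dist}(x,y)$. By Lucas' theorem, $\binom{D+Q-1}{Q-1}$ has the required value modulo $\pi$. By Vandermonde's identity, it equals $\sum_{i<Q}\binom{Q-1}i\binom Di$. Finally, $\binom Di$ is the $i$-th elementary symmetric polynomial in the indicators $\mathbf 1[x_l\ne y_l]$, each of which is $x_l$ or $1-x_l$. ∎

The second lemma is proved in the Appendix. Its essential feature is that the number $m_0$ of maps is much larger than the dimension $S$ of their common target.

**Lemma 2.** There are an odd prime $p$ and a constant $c_0\in(0,1)$ with the following property. For $L\ge1$, put $n:=p^{2L}$, $S:=2^Ln$ and $m_0:=4^Ln$. Then $S/m_0\le n^{-c_0}$. Moreover, for $t\in[1:m_0]$ there are linear maps $G_t:\mathbb F_p^n\to\mathbb F_p^S$ and $H_t:\mathbb F_p^S\to\mathbb F_p^n$, and subspaces $\mathcal U_t\subseteq\mathbb F_p^n$ of codimension at most $3n^{1-c_0}$, such that
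$$H_tG_su=\delta_{st}\,u\qquad\text{for all } s,t\in[1:m_0],\ u\in\mathcal U_t. \tag{7}$$

*Parameters:* Let $c:=c_0/4$.

- Take the least $L$ with $n=p^{2L}\ge3\log K$. Then $n\le3p^2\log K$.
- Let $Q$ be the least power of $p$ with $Q\ge(24p^2/\gamma)^2$. Then $Q=O(\gamma^{-2})=O(n^{2c})$.
- Let $Q'$ be the least power of $2$ with $QQ'>n$. For large $K$ we have $Q\le n$, and hence $Q'\le2n/Q$.

The labels are the $2^n\ge K^3$ points of $\{0,1\}^n\subset\mathbb F_p^n$.

**Step 1 (affine functions):** For a label $x$, define the linear map $\Theta_x:\mathbb F_p^{m_0}\oplus(\mathbb F_p^S)^*\to\mathbb F_p^{m_0}$ by
$$\big(\Theta_x(w,\lambda)\big)_s:=w_s+\lambda(G_sx).$$
Fix an index $t$, a label $y$, and an affine function $f$ on $\mathbb F_p^n$ with linear part $\xi$. Choose
$$\lambda:=\xi\circ H_t,\qquad w_s:=\delta_{st}f(y)-\lambda(G_sy).$$
If $x-y\in\mathcal U_t$, then (7) gives
$$\big(\Theta_x(w,\lambda)\big)_s=\delta_{st}f(y)+\xi\big(H_tG_s(x-y)\big)=\delta_{st}f(x).$$
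Thus a single vector is mapped by $\Theta_x$ to $f(x)e_t$, simultaneously for all labels $x\in y+\mathcal U_t$.

**Step 2 (the $\mathbb F_p$ side):** Put $P_x:=\Theta_x^{\otimes Q}$, so that $m=m_0^Q$ and $A=(m_0+S)^Q$. Identify $\sigma\in[1:m]$ with a tuple $(t_1,\dots,t_Q)$, and let
$$\mathcal V_\sigma:=\mathcal U_{t_1}\cap\dots\cap\mathcal U_{t_Q}.$$

A polynomial $f$ of degree at most $Q$ is a sum of products of $Q$ affine functions. The corresponding sum of tensor products of vectors from Step 1 is mapped by $P_x$ to $f(x)e_\sigma$, for all labels $x\in y+\mathcal V_\sigma$. Taking $f$ from Lemma 1, we obtain a vector $a_{y,\sigma}$ with
$$P_xa_{y,\sigma}=\mathbf 1[Q\mid \mathrm{dist}(x,y)]\;e_\sigma\qquad\text{whenever }x-y\in\mathcal V_\sigma. \tag{8}$$

**Step 3 (the $\mathbb F_2$ side):** Let $\mathbb F_2^B$ be the space of tuples $h=(h_{\sigma,\mathcal C})$ of multilinear polynomials over $\mathbb F_2$, in $n$ variables and of degree less than $Q'$. There is one entry for each $\sigma$ and each coset $\mathcal C$ of $\mathcal V_\sigma$. Define
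$$(E_xh)_\sigma:=h_{\sigma,\,x+\mathcal V_\sigma}(x).$$
Let $b_{y,\sigma}$ have the polynomial of Lemma 1 for $(Q',y)$ in position $(\sigma,y+\mathcal V_\sigma)$, and zero elsewhere. Then
$$E_xb_{y,\sigma}=\mathbf 1[x-y\in\mathcal V_\sigma]\;\mathbf 1[Q'\mid\mathrm{dist}(x,y)]\;e_\sigma. \tag{9}$$

For $x=y$, equations (8) and (9) give (4). Suppose now that $x\ne y$ and $E_xb_{y,\sigma}\ne0$. Then (8) applies, and $Q'$ divides $\mathrm{dist}(x,y)$. This distance lies in $[1:n]$, while $Q$ and $Q'$ are coprime with $QQ'>n$. So $Q$ does not divide it, and $P_xa_{y,\sigma}=0$. This proves (5).

**Step 4 (sizes):** For large $K$ and a suitable absolute $C_0$,
$$m\le n^{2Q}\le(\log K)^{C_0/\gamma^2},$$
$$\frac Am\le(1+n^{-4c})^Q=1+O(n^{-2c})\le1+\frac\varepsilon4 .$$

Each $\mathcal V_\sigma$ has at most $p^{3Qn^{1-4c}}$ cosets. This is at most $2^{n/\sqrt Q}$, because $Q^{3/2}=O(n^{3c})$. The binary entropy function satisfies $h_2(\theta)\le2\sqrt\theta$, so
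$$\sum_{i<Q'}\binom ni\le2^{nh_2(2/Q)}\le2^{3n/\sqrt Q}.$$
Hence $B/m\le2^{4n/\sqrt Q}\le K^{12p^2/\sqrt Q}\le K^{\gamma/2}$. ∎

## IV. Comparison with Known Schemes

Our constants are far too large for a numerical evaluation, so the comparison is asymptotic. Fix $N\ge2$ and $\gamma\in(0,1/2)$.

### A. Large Caches

Let $\mu=1-M/N=K^{-\gamma}$, and ignore rounding.

| Scheme | Load | File size $F$ |
|---|---|---|
| Conventional | $N\mu$ | $K^\gamma$ |
| [1], [2], [3] | $(1+o(1))\mu$ | $\binom K{K\mu}\ge2^{K^{1-\gamma}}$ |
| Any linear scheme, by (3) | below $N\mu$ | at least $K^{(1+\gamma)/2-o(1)}$ |
| Theorem 1 | $(1+o(1))\mu$ | $K^\gamma\,\mathrm{polylog}(K)$ |
| Any scheme | at most $2\mu$ | at least $K^\gamma/2$ |

The last row holds because at least one bit must be sent. For two files, Theorem 1 asymptotically halves the load of every linear code with the same file size.

### B. Small Caches

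Let $M=K^{-\gamma}$. With $F=K^\gamma\,\mathrm{polylog}(K)$, Theorem 2 reduces the load from $N$ by $(1-o(1))NM$, and (1) allows a reduction of at most $NM$. At this file size, linear codes reduce it by at most $M$. Any reduction needs a cache of at least one bit, and hence $F\ge K^\gamma$.

## V. Conclusion and Further Work

For a fixed library, linear codes lose their entire coding gain once the number of users is somewhat larger than $F^2$. Nonlinear codes can serve a number of users that is superpolynomial in $F$. At very large and very small caches they do so while approaching the cut-set bound.

Two questions remain open. The first is whether the load (2) can be approached at a constant cache fraction with files of $K^{o(1)}$ bits. The second is the least file size at which two files admit any gain over $2-M$. Our results place it between $\Omega(\log K)$ and $2^{O((\log K)^{1-c})}$.

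## Appendix: Proof of Lemma 2

Let $r:=2^{38}$, and choose a prime $p$ with $120r\le p\le240r$. Put $\kappa:=3(r-1)$. Then
$$\kappa/p\le1/40,\qquad r^{5/2}\ge8p^2 .$$
Let $\Sigma:=\{0,\dots,r-1\}^3\subset\mathbb F_p^3$ and $c_0:=1/(400p^2\ln p)$. Then
$$n^{-c_0}=\exp\big(-L/(200p^2)\big)\ge2^{-L}=S/m_0 .$$

*A family of filtrations:* Let $\mathcal A:=\mathbb F_p[z_1,z_2]/(z_1^p,z_2^p)$, which has dimension $p^2$. Multiplication by $z_i$ and the derivatives $\partial_i$ act on $\mathcal A$, with $z_i^p=\partial_i^p=0$ and $[\partial_i,z_j]=\delta_{ij}$. For $\alpha\in\Sigma$, define
$$J_\alpha:=(z_1+\alpha_1\partial_1)+(\alpha_3z_2+\alpha_2\partial_2).$$

If $[Y,X]=\chi$ is a scalar, the normal-ordering formula gives
$$(X+Y)^p=\sum_{i+j+2h=p}\frac{p!}{i!\,j!\,h!\,2^h}\,\chi^hX^iY^j=X^p+Y^p,$$
since all other integer coefficients are divisible by $p$. So each bracket in $J_\alpha$ has zero $p$-th power. The two brackets commute, and therefore $J_\alpha^p=0$.

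Fix $\alpha$ and write $J=J_\alpha$. Put $\mathcal A_i:=J^i\mathcal A$ for $i\ge0$, and $\mathcal A_i:=\mathcal A$ for $i<0$. If $[X,J]=\chi$ is a scalar, then
$$XJ^i=J^iX+i\chi J^{i-1}. \tag{10}$$
Hence $X\mathcal A_i\subseteq\mathcal A_{i-1}$, and $X\mathcal A_i\subseteq\mathcal A_i$ if $\chi=0$.

Suppose that $\chi\ne0$ and $1\le i<p$. The operator $J$ induces a surjection $\mathcal A_{i-1}/\mathcal A_i\to\mathcal A_i/\mathcal A_{i+1}$. By (10), following it with the map induced by $X$ gives multiplication by $i\chi\ne0$. So both induced maps are bijections.

This applies to $X=\partial_1$, for which $\chi=1$. Thus all $p$ quotients $\mathcal A_i/\mathcal A_{i+1}$, $0\le i<p$, have dimension $p$. Choose complements $\mathcal L_i^\alpha$ with $\mathcal A_i=\mathcal L^\alpha_i\oplus\mathcal A_{i+1}$.

*The basic operators:* Let $(Y_1,Y_2,Y_3):=(z_1,z_2,-\partial_2)$. A direct computation gives
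$$[Y_h+\nu\partial_1,\;J_\alpha]=\nu-\alpha_h\qquad(h=1,2,3,\ \nu\in\mathbb F_p).$$
For $\beta\in\Sigma$, define the following product of $\kappa$ factors, taken in any fixed order:
$$g_\beta:=\prod_{h=1}^3\ \prod_{0\le\nu<r,\ \nu\ne\beta_h}(Y_h+\nu\partial_1).$$
No factor of $g_\alpha$ commutes with $J_\alpha$. If $\beta\ne\alpha$, at least one factor of $g_\beta$ does. This gives two properties.

- **(a)** $g_\alpha\mathcal L_i^\alpha\subseteq\bigoplus_{j\ge i-\kappa}\mathcal L_j^\alpha$. For $i\ge\kappa$, the component $\mathcal L_i^\alpha\to\mathcal L_{i-\kappa}^\alpha$ is a bijection.
- **(b)** For $\beta\ne\alpha$, $g_\beta\mathcal L_i^\alpha\subseteq\bigoplus_{j\ge i-\kappa+1}\mathcal L_j^\alpha$.

*The maps $G_t$:* Greedily choose words in $\Sigma^L$ at pairwise Hamming distance at least $L/6$. Each choice excludes at most $2^Lr^{L/2}$ words. We therefore obtain at least $(r^{5/2}/2)^L\ge(4p^2)^L=m_0$ words. Use $m_0$ of them as the indices $t=(t_1,\dots,t_L)$.

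Identify $\mathbb F_p^n$ with $\mathcal A^{\otimes L}$. For $\Phi\subseteq[1:L]$, let $G_t^\Phi$ be the tensor product whose $l$-th factor is the identity if $l\in\Phi$ and $g_{t_l}$ otherwise. Set $G_t:=(G_t^\Phi)_{\Phi\subseteq[1:L]}$. Its target has dimension $2^Ln=S$.

*The subspaces $\mathcal U_t$:* Fix $t$. For $\mathbf i\in\{0,\dots,p-1\}^L$, put
$$\mathcal L_{\mathbf i}:=\bigotimes_l\mathcal L^{t_l}_{i_l},\qquad |\mathbf i|:=\sum_li_l .$$
These spaces have equal dimensions, and their direct sum is $\mathcal A^{\otimes L}$. Call $\mathbf i$ *typical* if
$$\big||\mathbf i|-L(p-1)/2\big|\le L/20\qquad\text{and}\qquad|\{l:i_l<\kappa\}|\le L/20 .$$
Let $\mathcal U_t$ be the sum of the $\mathcal L_{\mathbf i}$ over typical $\mathbf i$. By Hoeffding's inequality and $\kappa/p\le1/40$, the fraction of atypical indices is at most
$$2\exp\big(-L/(200p^2)\big)+\exp(-L/800)\le3n^{-c_0}.$$
So $\mathcal U_t$ has the required codimension.

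*The maps $H_t$:* We claim that if $u_s\in\mathcal U_t$ for all $s$ and $\sum_sG_su_s=0$, then $u_t=0$.

Suppose that $u_t\ne0$. Among the indices at which $u_t$ has a nonzero component, choose $\mathbf i$ with $|\mathbf i|$ least. Put $\Phi:=\{l:i_l<\kappa\}$, so that $|\Phi|\le L/20$. Obtain $\mathbf i'$ from $\mathbf i$ by subtracting $\kappa$ from every coordinate outside $\Phi$. We examine the $\mathcal L_{\mathbf i'}$-component of $\sum_sG_s^\Phi u_s$.

By (a), $G_t^\Phi\mathcal L_{\mathbf j}$ can contribute to this component only if $\mathbf j\le\mathbf i$ coordinatewise. By minimality, only the $\mathcal L_{\mathbf i}$-component of $u_t$ contributes. It is mapped by a tensor product of bijections, so its contribution is nonzero.

Now let $s\ne t$. By (a) and (b), $G_s^\Phi\mathcal L_{\mathbf j}$ can contribute only if $\mathbf j\le\mathbf i$, with strict inequality at every $l\notin\Phi$ for which $s_l\ne t_l$. This forces
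$$|\mathbf i|-|\mathbf j|\ge L/6-L/20>L/10,$$
which is impossible for two typical indices. Thus $\sum_sG_s^\Phi u_s\ne0$, a contradiction.

The claim says that $G_t$ is injective on $\mathcal U_t$, and that $G_t\mathcal U_t$ meets $\sum_{s\ne t}G_s\mathcal U_t$ only in zero. Hence there is a linear map $H_t$ that inverts $G_t$ on the first space and vanishes on the second. This is (7). ∎
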